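# A NEARLY TIGHT FILTER COUNT FOR UNIVERSAL CONVOLUTIONAL NETS WITH LEARNED ACTIVATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisenach, Liu and Wang learn the activation functions of a convolutional network as Fourier series, one per filter. We ask how small such a network can be and still uniformly approximate every continuous translation-equivariant map on periodic $s\times s$ images, when only the Fourier degree may grow. With kernels of radius $r$, we show that $O((s/r)\log^4 s+\log^6 s)$ filters suffice and that $\lfloor s/3\rfloor/(5r)-1$ are necessary. For unrestricted kernels the count is thus polylogarithmic in the number of pixels, whereas Kolmogorov's superposition theorem gives a linear count. For $3\times3$ kernels we remove the logarithms and obtain $\Theta(s)$. If arbitrary continuous activations are allowed, the first construction represents every such map exactly, and only the activations of one layer depend on the map.

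## 1 INTRODUCTION

Eisenach et al. (2016) fix a network architecture and estimate its activation functions by Fourier series whose degree grows with the sample size. In convolution layers, all nodes of a filter share one activation. They call this scheme NPFC and regard the sharing as a form of regularization. They argue that learning activations enlarges the class of functions a network can fit, but do not determine how far.

We study this question for NPFC networks. Let $d=s^2$ be the number of pixels. A convolutional network with periodic boundary commutes with translations, so the most one can ask is that it approximate every continuous map with this symmetry. Each output pixel of such a map is an arbitrary continuous function of $d$ variables. A fully connected network needs more than $d$ nodes for this task, which suggests that a convolutional network should need about $d$ filters.

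In fact polylogarithmically many filters suffice, provided the kernels may be large. The nodes of a filter can share the work of computing all $d$ outputs, although they have identical weights and activations. The main obstacle is continuity. A node that packs many pixels into one real number must pass through meaningless values as the image varies, so on some inputs many nodes are wrong. We bound the number of wrong nodes and then correct their errors with convolutions.

We prove three results:

- An exact representation theorem for continuous activations, with $O((s/r)\log^4s+\log^6s)$ filters of radius $r$.
- An approximation theorem for $3\times3$ kernels, with $8s$ layers and a bounded number of filters per layer.
- A lower bound of $\lfloor s/3\rfloor/(5r)-1$ filters for an explicit quadratic target. It holds even with untied activations, skip connections and global average pooling.

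Both constructions give approximation to any accuracy by NPFC networks with fixed weights and bounded Fourier coefficients.

## 2 RELATED WORKS

Kolmogorov (1957) represents every continuous function on $[0,1]^d$ using sums and univariate functions. The version in Kahane (1975) reads $\sum_{q=1}^{2d+1}g(\sum_j\lambda_jh_q(x_j))$. Viewing $(\lambda_j)$ as a kernel turns this into a convolutional network with $4d+2$ filters. For continuous activations, this is the smallest accuracy-independent count that we can extract from the literature.

Maiorov & Pinkus (1999), Yarotsky (2021) and Shen et al. (2021) construct fully connected universal networks of fixed size, the last two with $O(d^2)$ nodes. Maiti et al. (2024) use $O(d)$ distinct parameters. Cheng et al. (2026) show that $d+1$ hidden nodes are necessary, and attain this number with a discontinuous activation. Petersen & Voigtlaender (2020) convert fully connected networks into convolutional ones at the cost of one filter per node, so that route cannot go below $d$ filters. Lin et al. (2022) and Wang & Wu (2023) prove universality with few channels and with logarithmic depth, respectively. Their networks grow as the error decreases.

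Our proofs borrow several ideas. Staircase functions and the iteration on residuals come from Kolmogorov, and the category argument from Kahane. We use the codes of Reed & Solomon (1960) and dilated convolutions as in Yu & Koltun (2016). Lyubarskii & Vershynin (2010) showed that Kashin's representations, whose coefficients are uniformly small, resist errors. We apply that idea to the errors in Kolmogorov's iteration. The lower bound combines the rectangle argument of communication complexity (Yao, 1979; see Abelson, 1980, for real messages) with the Borsuk–Ulam theorem, which Wagstaff et al. (2022) used for networks on sets.

## 3 CONVOLUTIONAL NETWORKS WITH LEARNED ACTIVATIONS

### 3.1 One Activation per Filter

Let $s\ge3$, $G=\mathbb Z_s^2$, $d=s^2$ and $X=[0,1]^G$. Translations act by $(\tau_px)(q)=x(p+q)$. A map $F:X\to\mathbb R^G$ is *equivariant* if $F(\tau_px)=\tau_pF(x)$ for all $p$ and $x$. In that case $F(x)(p)=F(\tau_px)(0)$. We write $|\cdot|$ for the maximum norm, and $\|\cdot\|_1,\|\cdot\|_2$ for norms under the uniform probability measure.

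**Definition 3.1.** A *filter of radius $r$* reads the feature maps $u_j\in\mathbb R^G$ of the previous layer and outputs
$$p\mapsto\sigma\Big(b+\sum_j\sum_{q\in\{-r,\dots,r\}^2}w_j(q)\,u_j(p+q)\Big).$$
Its activation $\sigma:\mathbb R\to\mathbb R$ is continuous. A *network of radius $r$* consists of hidden layers of such filters, followed by one output filter with the identity activation. We count all hidden filters, including those with the identity activation.

Fix $0<T<L$. An $\mathrm{NPFC}(L,T)$ activation of degree $k$ is a continuous function that equals a trigonometric polynomial of degree at most $k$ and period $2L$ on $[-L+T,L-T]$, and is constant on either side. This is Definition A.1 of Eisenach et al. (2016), who take $k=\lceil n^{1/7}\rceil$ for sample size $n$.

### 3.2 A Two-Stage Architecture

The first stage of our main network is a fixed encoder, which begins with an error-correcting code. For $h\in\mathbb R^{\mathbb Z_s}$, let $h_1$ be its part with frequencies $0,\dots,\lceil s/2\rceil-1$, and let $h_2=h-h_1$. Let $Eh$ be a fixed positive multiple of $(\operatorname{Re}h_1,\operatorname{Im}h_1,\operatorname{Re}h_2,\operatorname{Im}h_2)$, scaled so that $|Eh|\le|h|$ for all $h$. The maps $E^{\rm row}$ and $E^{\rm col}$ apply $E$ to every row and every column, respectively. Their composition $\bar E=E^{\rm col}E^{\rm row}$ has 16 output channels.

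The second stage applies the learned activations and projects onto frequency bands. The bands $\Omega$ partition the frequencies of $G$ and are chosen in Lemma A.6. We write $P_\Omega$ for the orthogonal projection onto functions with spectrum in $\Omega$.

Let $m=2\lceil\log_2s\rceil$, and let $v_1,\dots,v_m$ list the shifts $(2^i,0)$ and $(0,2^i)$ for $0\le i<m/2$.

**Algorithm 1** Forward pass

**Input:** an image $x$, a number of channels $C$, fixed real functions $\varphi$, learned complex functions $g$

1. For $c\le C$, set $y^0_c(p)=\sum_{i=1}^{16}\varphi^0_{c,i}\big((\bar Ex)_i(p)\big)$.
2. For $\ell=1,\dots,m$, set $y^\ell_c(p)=\varphi^\ell_{c,0}\big(y^{\ell-1}_c(p)\big)+\varphi^\ell_{c,1}\big(y^{\ell-1}_c(p+v_\ell)\big)$.
3. **return** $\operatorname{Re}\sum_\Omega P_\Omega\big[\frac1C\sum_cg_{\Omega,c}\circ y^m_c\big]$.

## 4 BOUNDS ON THE NUMBER OF FILTERS

The choice of bands rests on a theorem of Guédon et al. (2008) about bounded orthonormal systems. We state its special case for characters.

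**Theorem 4.1** (Guédon et al., 2008). There is a set $I\subset\mathbb Z_s$ of at least $s/2$ frequencies such that every $h:\mathbb Z_s\to\mathbb C$ with spectrum in $I$ satisfies $\|h\|_2\le\kappa\|h\|_1$. Here $\kappa=O(\sqrt{\log s}\,(\log\log s)^{5/2})$ as $s\to\infty$.

We use only that $\kappa^4=O(\log^3s)$. All implied constants below are absolute.

### 4.1 Upper Bounds

**Theorem 4.2.** For $1\le r\le s$ there is a network of radius $r$ with
$$O\big((s/r)\log^4s+\log^6s\big)$$
filters and the following property. Its weights, and its activations outside one layer, are fixed. Every continuous equivariant $F:X\to\mathbb R^G$ is computed exactly for some choice of continuous activations in that layer.

*Proof.* See Appendix A. We show that, for every image and at every precision, most of the values $y^m_c(p)$ identify $\tau_px$. These values are used to look up a representation of $F(x)$ with small coefficients, which the remaining values can damage only slightly. Iterating on the residual removes the error. □

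**Theorem 4.3.** There is a network of radius 1 with fixed weights, $8s$ hidden layers and fewer than $10^6$ filters per layer, with the following property. For every continuous equivariant $F$ and every $\epsilon>0$, some choice of continuous activations gives uniform error less than $\epsilon$ on $X$.

*Proof.* See Appendix B. We approximate $F$ by four maps that act alternately on rows and columns, and compute each with $2s$ layers. □

**Corollary 4.4.** Fix $0<T<L$. The weights of either network can be rescaled once so that the following holds. For every continuous equivariant $F$ with $|F|\le1$, every $\epsilon>0$ and all sufficiently large $k$, there are $\mathrm{NPFC}(L,T)$ activations of degree $k$, with coefficients in $[-1,1]$, that give uniform error less than $\epsilon$.

*Proof.* See Appendix D. □

### 4.2 A Lower Bound

We prove the lower bound for a larger class. A *generalized network of radius $r$* computes $K$ hidden feature maps in order, and then an output map. The value of each map at $p$ may be any continuous function, depending on $p$, of two kinds of data:

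- the values of the input and of all earlier maps on $p+\{-r,\dots,r\}^2$;
- the averages of those maps over $G$.

**Theorem 4.5.** Let $w=\lfloor s/3\rfloor$, and define the equivariant map
$$F_0(x)(p)=\sum_{q\in G}\big(x(q)-\tfrac12\big)\big(x(q+(0,w))-\tfrac12\big).$$
A generalized network of radius $r\ge1$ that approximates $F_0$ with uniform error less than $1/4$ has $K\ge w/(5r)-1$.

*Proof.* See Appendix C. □

Thus Theorem 4.2 is optimal within a factor $O(\log^6s)$ for every radius, and Theorem 4.3 is optimal within a constant factor.

## 5 DISCUSSION AND CONCLUSIONS

Tying one activation to each filter costs little in expressive power. For every kernel radius, universal tied networks exist within a polylogarithmic factor of a lower bound that also applies to untied networks. At this size, equivariance is the only restriction on uniform approximation of continuous maps as the Fourier degree grows.

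These are existence results. The constants are large, we give no rate in $k$, and we do not claim that gradient descent finds the activations. We also do not know whether a bounded number of filters suffices when the kernels are unrestricted.

## A EXACT REPRESENTATION WITH FEW FILTERS

### A.1 Codes, Staircases and Lookups

**Lemma A.1.** There is $\Gamma=\Gamma(s)$ with the following properties.

- If $S\subset\mathbb Z_s$ has at least $s/2$ elements, then $|h|\le\Gamma\max_{p\in S}|Eh(p)|$ for all $h\in\mathbb R^{\mathbb Z_s}$.
- If $S\subset G$ has at least $3d/4$ elements, then $|x|\le\Gamma\max_{p\in S}|\bar Ex(p)|$ for all $x\in\mathbb R^G$.

*Proof.* Each $h_j$ is a character times a polynomial of degree less than $s/2$ in $e^{2\pi ip/s}$. So if $h\ne0$, then $Eh$ is nonzero at more than $s/2$ positions. Applying this to a row and then to the columns shows that, if $x\ne0$, then $\bar Ex$ is nonzero at more than $d/4$ positions. In both cases the code restricted to $S$ is an injective linear map. There are finitely many sets $S$, so one constant serves for all. □

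A *staircase* on a compact interval $J$ is a continuous function together with finitely many disjoint open intervals, its *risers*. It is linear on each riser and constant on each component of their complement. These components are its *plateaus*.

**Lemma A.2.** Take finitely many $\varphi_j\in C(J,[-1,1])$, a finite set $V\subset J$ and $\eta>0$. There are staircases $\psi_j\in C(J,[-1,1])$, uniformly within $\eta$ of $\varphi_j$, such that:

- the risers of all the $\psi_j$ are pairwise disjoint and miss $V$;
- each plateau has length less than $\eta$ and contains at most one point of $V$;
- the values on all plateaus of all the $\psi_j$ are linearly independent over $\mathbb Q$.

*Proof.* For each $j$, choose a fine partition of $J$ that separates the points of $V$. Choose the cut points outside $V$ and distinct for different $j$. Thicken them to sufficiently thin risers. On each plateau take a generic value in $(-1,1)$ close to the values of $\varphi_j$ there. □

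A *register* is a sum in which each term applies a different staircase to some argument. It is *clean* if all arguments lie on plateaus, and *dirty* otherwise. For staircases from Lemma A.2, a clean register has finitely many possible values, and its value determines the plateaus used.

Let $Y$ be a compact translation-invariant set of signals on $\mathbb Z_s$ or $G$. Let $y=(y_1,\dots,y_C)$ be a continuous equivariant map from $Y$ to $C$ feature maps.

**Definition A.3.** The map $y$ is *$(\theta,\delta)$-resolving* if for each $c$ there are finitely many disjoint closed intervals $I$, with labels $\xi_{c,I}\in Y$, such that the following holds for every $x\in Y$. For all but a fraction $\theta$ of the pairs $(c,p)$, the value $y_c(x)(p)$ is interior to an interval $I$ with $|\tau_px-\xi_{c,I}|<\delta$. The map is *$\theta$-resolving* if it is $(\theta,\delta)$-resolving for every $\delta>0$.

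For fixed $x$, the required conditions persist under small changes of $x$ and $y$. By compactness of $Y$, being $(\theta,\delta)$-resolving is therefore open in the uniform norm.

Our encoders depend continuously on finitely many functions in the complete space $C(J,[-1,1])$. By Baire's theorem, a $\theta$-resolving choice exists as soon as the $(\theta,\delta)$-resolving choices are dense for each $\delta$.

**Lemma A.4.** Let $y$ be $\theta$-resolving and let $\gamma>0$. Take finitely many continuous $A_t:Y\to\mathbb C$ bounded by $M$. There are continuous $g_{c,t}:\mathbb R\to\mathbb C$, bounded by $M$, such that for every $x$, all but a fraction $\theta$ of the pairs $(c,p)$ satisfy
$$|g_{c,t}(y_c(x)(p))-A_t(\tau_px)|\le\gamma\quad\text{for all }t.$$
If the $A_t$ are real, so are the $g_{c,t}$.

*Proof.* Choose $\delta$ by uniform continuity of the $A_t$. Set $g_{c,t}=A_t(\xi_{c,I})$ on each interval $I$. Interpolate linearly between the intervals and extend by constants. □

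### A.2 The Encoder

**Lemma A.5.** Let $J=[-16,16]$ and $C\ge512(m+1)/\theta$. The functions $\varphi\in C(J,[-1,1])$ in Algorithm 1 can be chosen so that $y^m$ is $\theta$-resolving on $X$.

*Proof.* We verify density. Fix $\delta>0$ and any functions $\varphi$, and take an arbitrarily small $\eta<\delta/\Gamma$.

Apply Lemma A.2 to all functions of level 0 together, with $V$ empty. Then proceed upward. At level $\ell$ and channel $c$, apply the lemma to the two functions $\varphi^\ell_{c,0},\varphi^\ell_{c,1}$. Take for $V$ the finite set of possible clean values of $y^{\ell-1}_c$.

*Each level has at most $16d$ dirty registers.* Fix $x$. Each of the $16d$ entries of $\bar Ex$ lies in at most one riser of level 0, so it makes at most one register dirty. At level $\ell$ the risers miss $V$, so every dirty register reads a dirty register of level $\ell-1$ on a riser. The two staircases of a channel have disjoint risers. Hence each dirty register of level $\ell-1$ accounts for at most one of level $\ell$.

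*Most paths are clean.* For $\beta\in\{0,1\}^m$, define the path from $(c,p)$ by $p_m=p$ and $p_{\ell-1}=p_\ell+\beta_\ell v_\ell$. Call the path clean if all $m+1$ registers $y^\ell_c(p_\ell)$ are clean. If $(c,p)$ is uniformly distributed, so is each $(c,p_\ell)$. Since $2^m<4d$, the expected number of paths from $(c,p)$ that are not clean is at most
$$2^m(m+1)\frac{16}{C}\le\frac{64d(m+1)}{C}.$$
Call $(c,p)$ *good at $x$* if this number is at most $d/8$. By Markov's inequality, all but a fraction $\theta$ of the pairs are good. Since $2^m\ge d$, a good pair has a clean path, so $y_c^m(p)$ is clean.

*A good value identifies the image.* Suppose that $(c,p)$ is good at $x$, that $(c,p')$ is good at $x'$, and that $y^m_c(x)(p)=y^m_c(x')(p')$. For all but at most $d/4$ choices of $\beta$, both paths are clean. Fix such a $\beta$.

Equal clean values at level $\ell\ge1$ use the same plateaus. The next values on the two paths lie in $V$ and on one plateau, so they too are equal. Descending to level 0, where plateaus have length less than $\eta$, gives
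$$|\bar E(\tau_px-\tau_{p'}x')(q)|<\eta\quad\text{at }q=\sum_\ell\beta_\ell v_\ell.$$
Every $q\in G$ is such a sum for some $\beta$. The inequality therefore holds at no fewer than $3d/4$ positions. Lemma A.1 gives $|\tau_px-\tau_{p'}x'|<\delta$.

In each channel, good pairs take finitely many values. Surround these by disjoint closed intervals, and label each interval with one $\tau_px$ for which a good pair takes that value. This shows that $y^m$ is $(\theta,\delta)$-resolving. □

### A.3 The Decoder

Put $\lambda=\kappa^2$, with $\kappa$ from Theorem 4.1.

**Lemma A.6.** The frequencies of $G$ can be partitioned into $O(\log^2s)$ product sets $\Omega$ such that $\|h\|_2\le\lambda\|h\|_1$ whenever $h$ has spectrum in one $\Omega$.

*Proof.* The inequality of Theorem 4.1 passes to subsets of $I$. It also passes to translates of $I$, by multiplication with a character. By averaging, some translate of $I$ covers at least half of any given set. Thus $O(\log s)$ translates cover $\mathbb Z_s$. Make them disjoint and take all products of two of the resulting sets.

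If $h$ has spectrum in such a product, the one-dimensional inequality applies to each row and each column. By Minkowski's inequality,
$$\|h\|_2\le\kappa\Big(\mathbb E_i\big(\mathbb E_j|h(i,j)|\big)^2\Big)^{1/2}\le\kappa\,\mathbb E_j\big(\mathbb E_i|h(i,j)|^2\big)^{1/2}\le\kappa^2\|h\|_1.\qquad\square$$

Fix a band $\Omega$. Let $\mathcal R_\Omega$ be the space of continuous equivariant maps from $X$ to the range of $P_\Omega$, with norm $\|R\|=\sup_x\|R(x)\|_2$.

**Lemma A.7.** For $R\in\mathcal R_\Omega$ there is a continuous equivariant $a:X\to\mathbb C^G$ with $P_\Omega a=R$ and $|a(x)|\le2\lambda\|R\|$ for all $x$.

*Proof.* Assume $R\ne0$ and fix $x_0$. On the range of $P_\Omega$, the functional $h\mapsto\langle h,R(x_0)\rangle$ has norm at most $\lambda\|R\|$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by some $a_0\in\mathbb C^G$ with $|a_0|\le\lambda\|R\|$. Then $P_\Omega a_0=R(x_0)$.

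Near $x_0$, the function $a_0+R(x)-R(x_0)$ has projection $R(x)$ and satisfies the required bound. Both conditions are convex, so a partition of unity gives a continuous solution $\tilde a$ on $X$. The average $a(x)=\mathbb E_p\,\tau_{-p}\tilde a(\tau_px)$ is an equivariant solution. □

**Lemma A.8.** Let $y$ be $\theta$-resolving on $X$, with $\theta=(16\lambda)^{-2}$. Every $R\in\mathcal R_\Omega$ has the form
$$R(x)=(Sg)(x):=P_\Omega\Big[\frac1C\sum_cg_c\circ y_c(x)\Big],$$
with continuous $g_c$ bounded by $4\lambda\|R\|$.

*Proof.* Assume $\rho=\|R\|>0$ and take $a$ from Lemma A.7. Apply Lemma A.4 to $A(x)=a(x)(0)$, with $\gamma=\rho/4$. This gives functions $g_c$ bounded by $2\lambda\rho$.

Fix $x$. The difference $|g_c(y_c(x)(p))-a(x)(p)|$ is at most $\rho/4$ outside a fraction $\theta$ of the pairs, and it is always at most $4\lambda\rho$. Since $P_\Omega$ is an orthogonal projection, Jensen's inequality gives
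$$\|R(x)-Sg(x)\|_2\le\Big(\mathbb E_{c,p}|g_c(y_c(x)(p))-a(x)(p)|^2\Big)^{1/2}\le\frac\rho4+4\lambda\rho\sqrt\theta=\frac\rho2.$$

The residual $R-Sg$ again belongs to $\mathcal R_\Omega$, so the step can be repeated. The functions obtained at step $j\ge0$ are bounded by $2^{1-j}\lambda\rho$. Their sums converge uniformly and, because $S$ is linear, represent $R$. □

### A.4 Representation

*Proof of Theorem 4.2.* Take $\theta=(16\lambda)^{-2}$ and $C=\lceil512(m+1)/\theta\rceil=O(\log^4s)$. Fix the encoder of Lemma A.5, extending its activations by constants outside $J$. It does not depend on $F$.

Apply Lemma A.8 to each $P_\Omega F$. Since $F=\sum_\Omega P_\Omega F$ is real, Algorithm 1 returns $F$ exactly. Each complex $g_{\Omega,c}$ uses two real filters, and these all lie in one layer.

It remains to implement the linear steps with radius $r$. An arbitrary horizontal or vertical convolution takes $O(s/r)$ layers of $O(1)$ identity filters. One filter carries the input, shifted by $r$ in each layer, and another accumulates the next $r$ terms of the convolution. Both $\bar E$ and each $P_\Omega$ are built from $O(1)$ such real convolutions, because $\Omega$ is a product set. Similarly, a shift of length $2^i$ takes $\lceil2^i/r\rceil$ layers, during which we also carry the unshifted map. The filter counts are as follows.

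| Part | Filters |
|---|---|
| Code $\bar E$ | $O(s/r)$ |
| Encoder, including shifts | $O(C(m+s/r))$ |
| Learned layer | $O(C\log^2s)$ |
| Projections, computed in parallel | $O((s/r)\log^2s)$ |

Their sum is $O((s/r)\log^4s+\log^6s)$. □

## B APPROXIMATION WITH 3 × 3 KERNELS

### B.1 One-Dimensional Signals

**Lemma B.1.** Every continuous equivariant map $\Theta:([-1,1]^a)^{\mathbb Z_s}\to(\mathbb R^b)^{\mathbb Z_s}$ is computed exactly by $2s$ one-dimensional layers of radius 1, followed by a pointwise linear map. With $C=8a$, each layer has at most $\max\{a+aC+C,\ C+bC+b\}$ filters. The weights do not depend on $\Theta$.

*Proof.* For $c\le C$, consider
$$y_c(u)(p)=\sum_{t=0}^{s-1}\sum_{i=1}^a\varphi_{c,t,i}(u_i(p+t)).\tag{1}$$
Apply Lemma A.2 to all these functions together, with $J=[-1,1]$, $V$ empty and an arbitrarily small $\eta<\delta$. Each of the $as$ input entries makes at most one of the $8as$ registers dirty. A clean value determines $\tau_pu$ within $\eta$. Hence $(1/8,\delta)$-resolving choices are dense, and we may fix a $1/8$-resolving choice.

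Let $R$ be one output channel of $\Theta$, with $\rho=\sup|R|>0$. Apply Lemma A.4 to the functions $A_t(u)=R(u)(-t)$, with $\gamma=\rho/4$. Equivariance gives $A_t(\tau_{p+t}u)=R(u)(p)$. For fixed $p$, the pair $(c,p+t)$ runs through all registers. Thus
$$\frac1{Cs}\sum_{t=0}^{s-1}\sum_{c=1}^Cg_{c,t}(y_c(u)(p+t))\tag{2}$$
differs from $R(u)(p)$ by at most $\rho/4+2\rho/8=\rho/2$. The residual is continuous and equivariant. Iterating as in Lemma A.8 makes (2) exact, with $|g_{c,t}|\le2\rho$.

To compute (1), use layers $t=0,\dots,s-1$. Layer $t$ holds the $a$ shifted inputs $u_i(\cdot+t)$, the $aC$ terms with index $t$, and the $C$ sums of earlier terms. Only shifts by one position are needed. The final sum is a pointwise linear map, which is absorbed into the next layer. Formula (2) is computed in the same way for all $b$ outputs. □

### B.2 Rows and Columns

In the next lemma, $\mathbb Z_s$ acts continuously on a compact metric space $Z$, and on Euclidean spaces by permuting coordinates.

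**Lemma B.2.** Let $D:Z\to\mathbb R^n$ and $U:Z\to[-1,1]^{n'}$ be continuous and equivariant. Suppose that $D(z)=D(z')$ implies $|U(z)-U(z')|<\gamma$. Then some continuous equivariant $\Theta:\mathbb R^n\to[-1,1]^{n'}$ satisfies $|\Theta(D(z))-U(z)|<\gamma$ on $Z$.

*Proof.* For $e\in\mathbb R^n$, put $U_e=U(z)$ for some $z$ with $D(z)=e$, or $U_e=0$ if there is none. The image under $D$ of $\{z:|U(z)-U_e|\ge\gamma\}$ is compact and misses $e$. So the constant $U_e$ works on a neighborhood of $e$.

A partition of unity combines these constants into a continuous solution $\Theta_0$. Then $\Theta(e)=\mathbb E_t\,\tau_{-t}\Theta_0(\tau_te)$ is an equivariant solution. □

A *row map* applies the same continuous $\mathbb Z_s$-equivariant map to every row. Column maps are defined likewise. Both are $G$-equivariant.

**Lemma B.3.** Every continuous equivariant $F$ with $|F|\le1$ is uniformly within any given $\epsilon>0$ of a composition of a row map, a column map, a row map and a column map. The channel counts are $1\to4\to256\to4\to1$, and all intermediate values lie in $[-1,1]$.

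*Proof.* Choose $0<\gamma<\epsilon/(2\Gamma)$. Choose $\delta>0$ such that $|x-x'|<\delta$ implies $|F(x)-F(x')|<\gamma$, and choose $0<\eta<\delta/\Gamma$.

*First map.* Apply $E^{\rm row}$.

*Second map.* Apply (1) to each column, with $a=4$ and $C=256$, and divide by $4s$. Use staircases from Lemma A.2 whose plateaus have length less than $\eta$. At most $4d$ registers are dirty in total. Call a row *good* if at most $32s$ of its registers are dirty. At most $s/8$ rows are not good.

*Third map.* Let $Z$ be the set of images for which row 0 is good. It is compact, because risers are open, and it is invariant under horizontal translations. Let $D(x)$ be row 0 of the output of the second map, and let $U(x)$ be row 0 of $E^{\rm col}F(x)$.

Suppose that $x,x'\in Z$ and $D(x)=D(x')$. At most $64s$ registers of row 0 are dirty for either image. Hence in at least $3s/4$ columns, one of the 256 registers in row 0 is clean for both. On each such column, all entries of $E^{\rm row}x$ and $E^{\rm row}x'$ agree within $\eta$. Lemma A.1, applied to each row, gives $|x-x'|<\delta$. Thus $|U(x)-U(x')|<\gamma$.

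Lemma B.2 now supplies the third map. By vertical equivariance, its output is within $\gamma$ of $E^{\rm col}F(x)$ on every good row.

*Fourth map.* Let $Z'$ consist of the pairs $f\in[-1,1]^{\mathbb Z_s}$, $e\in([-1,1]^4)^{\mathbb Z_s}$ for which $|e(i)-Ef(i)|\le\gamma$ at all but at most $s/8$ positions. This set is compact and invariant.

If $(f,e),(f',e)\in Z'$, then $Ef$ and $Ef'$ agree within $2\gamma$ at no fewer than $3s/4$ positions. So $|f-f'|\le2\Gamma\gamma<\epsilon$. Lemma B.2 gives a continuous equivariant map that recovers $f$ from $e$ with error less than $\epsilon$. Apply it to every column. A column of $F(x)$ and the corresponding column of the third output always form a pair in $Z'$, which proves the lemma. □

*Proof of Theorem 4.3.* Implement the four maps by Lemma B.1. This takes $8s$ layers, the widest having $256+256\cdot2048+2048<10^6$ filters. For general $F$, first divide by its maximum norm, and restore that factor in the last group of functions $g_{c,t}$. □

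## C THE LOWER BOUND

*Proof of Theorem 4.5.* Let $A\subset G$ consist of columns $0,\dots,w-1$. Take $u,u'$ on the sphere $\{u\in\mathbb R^A:\sum_qu(q)^2=1/4\}$. Define $x_{u,u'}\in X$ by
$$x_{u,u'}(q)=\tfrac12+u(q),\qquad x_{u,u'}(q+(0,w))=\tfrac12+u'(q)\qquad(q\in A),$$
with value $1/2$ elsewhere. Since $3w\le s$, every entry of $F_0(x_{u,u'})$ equals $\sum_qu(q)u'(q)$.

The *transcript* of a run records the following for the input and for each hidden map:

- its values on the $r$ columns on either side of each of the two boundaries of $A$;
- its sum over $A$ and its sum over $G\setminus A$.

This is a continuous function of the input with at most $(K+1)(4rs+2)$ coordinates. Suppose that this number is less than $ws$. The Borsuk–Ulam theorem states that a continuous map from $S^{n-1}$ to $\mathbb R^{n-1}$ identifies some pair of antipodal points. Hence, for some $u$, the inputs $x_{u,u}$ and $x_{-u,-u}$ have the same transcript.

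We claim that on $x_{u,-u}$, every map agrees with the first run on $A$ and with the second run outside $A$. This holds for the input. Assume that it holds for all earlier maps. The values that a node reads across a boundary are recorded, so they are the same in both runs. The global averages are the same in all three runs, because both partial sums are recorded. Each node therefore receives exactly the arguments it received in the run assigned to its side. This proves the claim by induction.

In particular, the outputs on $x_{u,u}$ and $x_{u,-u}$ agree on $A$. The target values are $1/4$ and $-1/4$, so one of the two errors is at least $1/4$. Thus error less than $1/4$ requires $(K+1)(4rs+2)\ge ws$. Since $4rs+2\le5rs$, the theorem follows. □

## D RESULTS FOR FOURIER ACTIVATIONS

*Proof of Corollary 4.4.* When $|F|\le1$, the activations in both constructions are either the identity or bounded independently of $F$ and $\epsilon$. The weights are fixed. So there is $M$, depending only on the architecture, such that all pre-activations lie in $[-M+1,M-1]$ and all activations are bounded by $M$ on $[-M,M]$.

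Replace each hidden activation $\sigma$ by
$$\tilde\sigma(t)=\frac1{2M}\,\sigma\Big(\frac{Mt}{L-T}\Big).$$
Multiply its incoming weights and bias by $(L-T)/M$, and its outgoing weights by $2M$. The network computes the same map, and $|\tilde\sigma|\le1/2$ on $[-L+T,L-T]$.

Since $T>0$, the restriction of $\tilde\sigma$ to this interval extends to a continuous $2L$-periodic function bounded by $1/2$. Its Fejér means converge uniformly and have coefficients in $[-1,1]$. Use them as the NPFC activations.

By induction over the layers, the pre-activations converge uniformly as $k\to\infty$, and so eventually remain in $[-L+T,L-T]$. The output therefore converges uniformly as well. For the second network, apply this argument after using Theorem 4.3 with error $\epsilon/2$. □
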